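# How Many Moment Conditions Do Triple Proxies Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double proxy approach to latent confounding identifies a mean potential outcome from one linear conditional moment equation. We ask whether the triple proxy approach of Deaner (2022) can be reduced to a fixed number of such equations. Let the confounder and two proxies take $k$ values, with $k$ large, and let the other variables be binary. In his outcome-conditional and auxiliary designs, any system of conditional moment equations on single observations, linear or not, needs more than $k^2/20$ scalar restrictions to determine even the sign of the average treatment effect. This holds even if the law of the data given both proxies is known. The same number is needed to identify the variance of the conditional average effect in his treatment proxy design. The order $k^2$ is sharp, whereas double proxies need at most $2k+1$ restrictions. We then show that a linear equation is available on *pairs* of observations. In the outcome-conditional design with a binary outcome and boundedly complete proxies, any bounded solution of one such equation identifies a mean potential outcome. Solutions exist in all the finite models and in a smooth class with a continuous confounder. In both cases a ridge estimator is consistent.

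---

When a confounder is unobserved, researchers can sometimes adjust for it using noisy measurements, or proxies. The 'double proxy' approach of Miao, Geng and Tchetgen Tchetgen (2018) solves a linear conditional moment equation for a 'bridge function' and averages the solution. The 'triple proxy' approach of Deaner (2022), which builds on Hu and Schennach (2008), decomposes the distribution of the data into latent components.

For example, suppose test scores serve as proxies for ability in a study of an educational intervention. The triple proxy approach allows a late test to be affected by the outcome. It also measures how much the effect of the intervention varies with ability. The cost, as Deaner observes, is that its equations involve latent densities, and he leaves nonparametric estimation open. One might hope that a few well-chosen bridge equations would deliver the same causal objects. In one of his four designs they do, by the recursion of Mazaheri, Squires and Uhler (2024).

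In this work we show that no such reduction exists in the other three designs. Suppose the confounder and two proxies take $k$ values. We construct a model at which any system of at most $k^2/20$ scalar moment restrictions leaves an error that does not shrink as $k$ grows. In two designs the error concerns the average treatment effect and changes its sign. In the third it concerns the variance of the effect across latent strata. The system may be nonlinear and may contain any number of unknown functions. Since $k^2$ restrictions determine the entire joint distribution of the two proxies, only a constant factor can be saved.

The situation changes if an equation may involve two independent observations. We give a linear instrumental variables equation in which the third proxy enters through its difference between the two. Under bounded completeness, every bounded solution yields the correct causal quantity. The confounder may be continuous, although existence of a solution is then an additional condition, as it is for double proxies. The equation leads to a closed-form estimator with no eigendecomposition and no latent densities.

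Identification with finitely many latent types goes back to Kruskal (1977), and was applied to confounding by Kuroki and Pearl (2014). Guo, Ogburn and Shpitser (2025) compare the assumptions of the two approaches. Guo, Ghassami, Shpitser and Ogburn (2026) derive estimating equations and influence functions for triple proxy models. Their weights are functionals of the latent distribution and are shown to exist when the latent variable has finite support. To our knowledge, neither the lower bound nor the equation for pairs appears in this literature.

Our lower bound uses a principle from the literature on elicitation complexity: the distributions that satisfy given moment restrictions form a flat set, on which the target must be constant (Lambert, Pennock and Shoham 2008; Frongillo and Kash 2015). Casalaina-Martin et al. (2017) show that a second observation can greatly reduce this complexity, for example for the Euclidean norm of a distribution. Pairwise differencing is familiar from Ahn and Powell (1993). The algebra behind our equation is the Sylvester identity for a Loewner matrix of divided differences (Mayo and Antoulas 2007).

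Section 1 gives an example and Section 2 restates the designs. Section 3 contains the lower bound, and Section 4 the equation for pairs. Section 5 concludes. Proofs are in the appendix, and none uses the theorem of Hu and Schennach.

### Notation and Technicalities

$W$ is the latent confounder, $X$ a binary treatment, $Y$ the outcome, and $Y(x)$ a potential outcome. The proxies are $Z$, $V$ and $C$, where $C$ may coincide with $X$ or $Y$. The vector of observables is $O$. All variables take values in Euclidean spaces. A prime on a random variable denotes its value for a second, independent individual from the same population. Equalities between random variables hold almost surely.

## 1 A Motivating Example

Let $X$ indicate tutoring, $Y$ graduation from high school, and $W$ ability. An early test $Z$ affects nothing else. A second test $V$ is taken in adulthood, so graduation may affect it.

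The usual bridge equation is
$$E\big[1\{X=x\}(h(V)-Y)\mid Z\big]=0.$$
Here the mean of $h(V)$ need not equal $E[Y(x)]$, because treatment changes the distribution of $V$ through $Y$. Exchanging the tests does not help, because $V$ is related to $Y$ given ability and treatment.

Now draw two students. Combine the early test of the first with the treatment, outcome and late test of the second, and solve
$$E\Big[1\{X'=x\}\big(h(Z)-Y'\big)-(1-Y')(X-X')\,q(Z,V')\ \Big|\ V,\ Y=0,\ Z'\Big]=0$$
for the functions $h$ and $q$. Section 4 shows that then $E[h(Z)]=E[Y(x)]$. The term involving $q$ absorbs differences in ability, and it has mean zero for two students of equal ability. Section 3 shows that no fixed number of equations on one student can do the same job for every number of ability levels.

## 2 Identification in Deaner (2022)

We consider the structural models in Figures 2.a, 3.a, 4.a and 5.a of Deaner's paper. In each, $W$ is a parent of every observable, $X$ is a parent of $Y$, and $Z$ has no other edges. The table lists the remaining edges, the third proxy, and a stratifying variable $S$.

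| Design | Remaining edges | Third proxy $C$ | $S$ |
|---|---|---|---|
| Outcome proxy | $V\to X$ | $Y$ | $X$ |
| Treatment proxy | $V\to Y$ | $X$ | constant |
| Outcome-conditional | $Y\to V$ | $X$ | $Y$ |
| Auxiliary | $V\to X$, $V\to Y$, $X\to C\to Y$ | a separate variable | $X$ |

All four designs imply
$$Z\perp\!\!\!\perp(V,C,X,Y)\mid W,\qquad V\perp\!\!\!\perp C\mid(W,S).\tag{2.1}$$

Let $\beta(W)=E[Y(1)-Y(0)\mid W]$. The objects of interest are the average treatment effect (ATE) $E[\beta(W)]$ and the variance of $\beta(W)$. In the first three designs $\beta=\mu_1-\mu_0$, where $\mu_x(W)=E[Y\mid X=x,W]$. In the auxiliary design one adjusts for $V$ as well:
$$E[Y(x)\mid W]=E\big[E[Y\mid X=x,W,V]\mid W\big].$$

The next assumption is the discrete version of Deaner's positivity, completeness and distinctness conditions.

**Assumption 1 ($k$ types).** $W$, $Z$ and $V$ each take $k$ values, and $X$, $Y$ and $C$ are binary. Every value of $(W,O)$ has positive probability. For each value $s$ of $S$, the matrices $P(Z=z\mid W=w)$ and $P(V=v\mid W=w,S=s)$ are invertible, and $w\mapsto P(C=1\mid W=w,S=s)$ is injective.

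We call such a model a *$k$-type model*. It is identified up to the labels of $W$ by a standard argument. Fix $s$ and let $M_c$ be the matrix with entries $P(Z=z,V=v,C=c,S=s)$. Then $M_1(M_0+M_1)^{-1}$ has distinct eigenvalues, and its eigenvectors are the distributions of $Z$ given $W$. Inverting the matrix of these distributions recovers the law of $(W,O)$ by (2.1).

## 3 Counting Moment Conditions

### Moment Systems

A *moment system* is a finite list of scalar equations
$$E[\rho_j(O;\eta)\mid T_j]=0,\qquad j=1,\dots,J,\tag{3.1}$$
together with a map $\vartheta(\eta)$. Each $T_j$ is a subvector of $O$, possibly empty. The parameter $\eta$ ranges over an arbitrary set, and the known functions $\rho_j$ and $\vartheta$ are arbitrary. The whole system may depend on $k$. This covers the models of Ai and Chen (2007), recursions of bridge equations, and systems in which $\eta$ is a complete latent model.

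The system *identifies* an object $\theta$ in a design if, under every $k$-type model of that design, it has a solution and all solutions satisfy $\vartheta(\eta)=\theta$.

An equation imposes one scalar restriction for each value of $T_j$. The *size* of a system is the total number of these restrictions, except that equations that condition on both $Z$ and $V$ are not counted. Thus the law of $O$ given $(Z,V)$ is available for free. Any other equation contributes at most $8k$.

### 3.1 A Lower Bound

**Theorem 3.1 (Lower Bound).** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\theta$ be one of:*

*(a) the ATE in the outcome-conditional design;*

*(b) the ATE in the auxiliary design;*

*(c) the variance of $\beta(W)$ in the treatment proxy design.*

*There is a $k$-type model $P_0$ of that design such that, if $\eta$ solves a moment system of size at most $k^2/20$ under $P_0$, then the same $\eta$ solves it under two $k$-type models $P_+$ and $P_-$ of that design with*
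$$\theta(P_+)\ge\theta(P_0)+c,\qquad\theta(P_-)\le\theta(P_0)-c.$$
*The three models have the same law of $O$ given $(Z,V)$. In cases (a) and (b), also $\theta(P_+)\ge c$ and $\theta(P_-)\le-c$.*

An identifying system therefore needs more than $k/160$ equations. In particular, no fixed number of equations works for all supports.

The construction has three groups of types. A type in the middle group sometimes has a value of $Z$ typical of the first group and, independently, a value of $V$ typical of the last. The frequency of both events is a product of two frequencies. It must be subtracted from the data before the shares of the first and last groups can be inferred. The target thus depends on about $k^2/9$ products, and $k^2/20$ linear restrictions cannot hold them all fixed.

The example does not rely on extreme near-ties between types. With a binary third proxy, two of the $k$ probabilities $P(C=1\mid W=w,S=s)$ must lie within $1/(k-1)$ of each other. In our models all of them are separated by at least a constant times $1/(k\log^2k)$.

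### 3.2 The Four Designs Compared

**Theorem 3.2 (Sizes of Identifying Systems).** *For $k\ge k_0$, the smallest size of an identifying moment system is as follows.*

| Design | ATE | ATE and variance of $\beta(W)$ |
|---|---|---|
| Outcome proxy | at most $2k+1$ | at most $4k+2$ |
| Treatment proxy | at most $2k+1$ | in $(k^2/20,\ k^2]$ |
| Outcome-conditional | in $(k^2/20,\ k^2]$ | in $(k^2/20,\ k^2]$ |
| Auxiliary | in $(k^2/20,\ k^2]$ | in $(k^2/20,\ k^2]$ |

The bounds $2k+1$ count the equations of Miao et al. (2018), and $4k+2$ counts those of Mazaheri et al. (2024). The five lower bounds are our contribution.

## 4 Bridge Equations for Pairs

We now drop Assumption 1. The confounder and proxies may be continuous vectors.

**Assumption 2.** $Y$ and $C$ are bounded, and $0<P(X=1\mid W,V)<1$. Given $W$, the vector $O$ has a density with respect to a fixed $\sigma$-finite product measure. For some $s_0$, the indicator $D=1\{S=s_0\}$ satisfies $P(D=1\mid W)>0$.

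**Assumption 3 (Bounded completeness).** If $f$ is bounded and either $E[f(W)\mid Z]=0$ or $E[f(W)\mid V,D=1]=0$, then $f(W)=0$.

In the outcome-conditional design, Assumption 2 requires an outcome value with positive probability. Every $k$-type model satisfies both assumptions.

### 4.1 Identification

Write $\tilde O=(V,C,X,Y)$. The following lemma turns an equation in observables into a moment condition given the latent variable.

**Lemma 4.1.** *Suppose (2.1) and Assumptions 2 and 3 hold, and let $R$ be a bounded function. If some bounded $q$ satisfies*
$$E\big[R(Z,\tilde O')-D'(C-C')^\top q(Z,V')\mid V,D=1,Z'\big]=0,\tag{4.1}$$
*then $E[R(Z,\tilde O)\mid W]=0$. In a $k$-type model the converse also holds.*

**Theorem 4.1 (Identification from Pairs).** *Suppose Assumptions 2 and 3 hold.*

*i. In any of the first three designs, suppose bounded functions $h_x$ and $q_x$ satisfy*
$$E\big[1\{X'=x\}(h_x(Z)-Y')-D'(C-C')^\top q_x(Z,V')\mid V,D=1,Z'\big]=0.\tag{4.2}$$
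*Then $E[h_x(Z)\mid W]=\mu_x(W)$, and so $E[Y(x)]=E[h_x(Z)]$.*

*ii. Suppose i. applies for $x=0,1$, and bounded functions $\tilde h_x$ and $\tilde q_x$ satisfy (4.2) with $Y'$ replaced by $(h_1(Z)-h_0(Z))Y'$. Then $E[\beta(W)^2]=E[\tilde h_1(Z)-\tilde h_0(Z)]$.*

*iii. In the auxiliary design, let $h_x(z,v)$ be bounded. Suppose that for each $v_0$, equation (4.1) has a bounded solution when*
$$R(Z,\tilde O)=1\{X=x,\ V\le v_0\}\,(h_x(Z,V)-Y).$$
*Then $E[Y(x)]=E[h_x(Z,V)]$.*

Thus two equations on pairs handle case (a) of Theorem 3.1, and four handle case (c). For case (b) we use a family of equations. Each equation still contains $k^2$ scalar restrictions in a $k$-type model. Its advantage is that it is linear in the unknown functions and has the same form for every support. Solutions need not be unique.

**Proposition 1 (Existence).** *The equations in Theorem 4.1 have solutions in every $k$-type model of the relevant design.*

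*Next, consider the outcome-conditional design with binary $Y$, $s_0=0$ and $W\in[0,1]$. Suppose the probabilities $P(X=x,Y=y\mid W=w)$ are positive and infinitely differentiable on $[0,1]$, and the derivative of $P(X=1\mid W=w,Y=0)$ never vanishes. Suppose*
$$Z=W+\epsilon_1,\qquad V=W+\gamma Y+\epsilon_2,$$
*where $\epsilon_1$, $\epsilon_2$ and $(W,X,Y)$ are independent. Suppose the errors have densities, and their characteristic functions have modulus at least $a(1+|t|)^{-b}$ for some $a,b>0$. Then Assumptions 2 and 3 hold, and (4.2) has a bounded solution that lies in every $L^2$ Sobolev space.*

The researcher need not know $\gamma$, the error distributions, or the distribution of $W$.

### 4.2 Estimation

Take $C$ scalar and fix $x$. Let $\mathcal F$ and $\mathcal G$ be separable reproducing kernel Hilbert spaces of functions of $z$ and $v$, with bounded measurable feature maps $\phi$ and $\chi$. We require that no non-zero finite signed measure annihilates either space. The Sobolev space $H^1(\mathbb R)$ is one example, and the space of all functions on a finite set is another. Define
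$$\Sigma_0=E[D\,\chi(V)\otimes\phi(Z)],\qquad\Sigma_1=E[DC\,\chi(V)\otimes\phi(Z)],$$
$$a=E[1\{X=x\}\phi(Z)],\qquad b=E[1\{X=x\}Y\phi(Z)],\qquad d=E[D\chi(V)].$$
Write $q(z,v)=\langle\phi(z),q\chi(v)\rangle$, viewing $q\in\mathcal F\otimes\mathcal G$ as a Hilbert–Schmidt operator. Then (4.2) becomes
$$(\Sigma_0h)\otimes a-\Sigma_1q\Sigma_0+\Sigma_0q\Sigma_1=d\otimes b.\tag{4.3}$$

Abbreviate this as $\mathcal A(h,q)=e$. Form $\hat{\mathcal A}$ and $\hat e$ by replacing the five expectations with averages over $N$ independent observations, and set
$$(\hat h,\hat q)=(\hat{\mathcal A}^*\hat{\mathcal A}+\alpha_NI)^{-1}\hat{\mathcal A}^*\hat e.$$
This is an analogue for pairs of the kernel moment estimator of Mastouri et al. (2021).

**Theorem 4.2 (Consistency).** *In any of the first three designs, suppose Assumptions 2 and 3 hold and (4.2) has a solution with $h\in\mathcal F$ and $q\in\mathcal F\otimes\mathcal G$. If $\alpha_N\to0$ and $\alpha_N\ge1/N$, then*
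$$\frac1N\sum_{i=1}^N\hat h(Z_i)\to E[Y(x)]\quad\text{in probability.}$$

The theorem applies to every $k$-type model of these designs. It applies to the continuous models of Proposition 1 with $\mathcal F=\mathcal G=H^1(\mathbb R)$, since $H^2(\mathbb R^2)\subset H^1(\mathbb R)\otimes H^1(\mathbb R)$.

## 5 Conclusion and Further Comparison of the Two Approaches

The greater complexity of the triple proxy approach is not an artifact of its proofs. In three of the four designs, its additional conclusions require of order $k^2$ moment restrictions on single observations, compared with order $k$ for double proxies. Latent densities and eigenvectors can nonetheless be avoided by working with pairs.

Our lower bound is a worst-case result over finite models with growing support. It concerns the form of identifying equations and is not a bound on sample size. Our estimation result gives consistency only. Rates of convergence, and an equation for the outcome-conditional design when the outcome has no atoms, remain open.

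## Appendix: Proofs

### Proof of Theorem 3.1

We build a family of models whose observed laws are reweightings of one another. We then choose weights that preserve the moment conditions and move the target. Throughout, $k$ is sufficiently large, and $o(1)$ terms are uniform over indices and over the family.

**Step 1: the types.** Let $n=\lfloor k/3\rfloor$, $n_1=k-2n$ and $\tau=1/\log n$. The common support of $W$, $Z$ and $V$ consists of points $\ell_1,\dots,\ell_n$ at level 0, points $u_1,\dots,u_{n_1}$ at level 1, and points $r_1,\dots,r_n$ at level 2. Set
$$g(\ell_i)=\frac12+(-1)^i\Big(\frac15+\frac{i}{5n}\Big),\qquad g(r_i)=g(\ell_i)+\frac{\tau^2}{n},\qquad g(u_m)=\frac12+\frac{(-1)^mm}{20n_1}.$$
These numbers lie in $(0,1)$ and are at least $\tau^2/n$ apart. For $i\ne j$ and $w\in\{\ell_i,r_i\}$,
$$|g(r_j)-g(\ell_i)|\ge\frac{|i-j|}{10n},\qquad 0.14\le(-1)^i\big(g(w)-g(u_m)\big)\le0.46.\tag{A.1}$$

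Consider parameters $\pi=(A,B,G_0,G_1)$, where $A$ and $B$ are $k\times k$ matrices with unit diagonals, and $G_0$ and $G_1$ are diagonal with positive diagonal entries. If $A$ and $B$ are nonnegative, $\pi$ defines variables $(W,Z,V_0,C_0)$ with probabilities proportional to the masses
$$A(z,w)\,G_c(w)\,B(w,v).$$
The variables $Z$, $V_0$ and $C_0$ are independent given $W$. Their joint masses are the entries of
$$\Phi(\pi)=(AG_0B,\ AG_1B).$$

**Step 2: a family of reweightings.** Let $\mathcal D$ be the compact set of $\delta\in[-1,1]^{n\times n_1}$ such that
$$\sum_m\delta_{im}=\sum_m\delta_{im}g(u_m)=0\quad\text{for every }i.\tag{A.2}$$
For $\delta\in\mathcal D$ and $\sigma\in\{-1,1\}^n$, define weights
$$\omega(\ell_i,u_m)=1+\tau\delta_{im},\qquad\omega(u_m,\ell_j)=\omega(u_m,r_j)=1+\tau\sigma_j\delta_{jm},$$
with $\omega=1$ elsewhere. Note that $\omega(z,\ell_j)=\omega(z,r_j)$ for all $z$.

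Define $\pi(\delta,\sigma)$ by $G_1(w)=g(w)$, $G_0(w)=1-g(w)$, and
$$A(\ell_i,u_m)=\frac{\omega(\ell_i,u_m)}n,\quad B(u_m,r_j)=\frac{\omega(u_m,r_j)}n,\quad A(\ell_i,r_j)=t_{ij},\quad B(\ell_i,r_j)=s_{ij}.$$
All other off-diagonal entries are zero. With $e_{ii}=1$ and $e_{ij}=5\tau^2/|i-j|$ for $i\neq j$, we take
$$t_{ij}=e_{ij}+\frac{\sigma_j\tau^2}{n^2}\sum_m\frac{g(\ell_i)-g(u_m)}{g(r_j)-g(\ell_i)}\,\delta_{im}\delta_{jm},$$
$$s_{ij}=e_{ij}-\frac{\sigma_j\tau^2}{n^2}\sum_m\frac{g(r_j)-g(u_m)}{g(r_j)-g(\ell_i)}\,\delta_{im}\delta_{jm}.$$
Let $\pi_0$ be the value at $\delta=0$, which does not depend on $\sigma$. We claim that
$$\Phi(\pi(\delta,\sigma))=\omega\circ\Phi(\pi_0),\tag{A.3}$$
where $\circ$ multiplies both matrices entrywise.

This is immediate except in the cells $(\ell_i,r_j)$. There $\omega=1$ and the entry is
$$s_{ij}G_c(\ell_i)+t_{ij}G_c(r_j)+\frac1{n^2}\sum_mG_c(u_m)(1+\tau\delta_{im})(1+\tau\sigma_j\delta_{jm}).$$
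The terms linear in $\delta$ vanish by (A.2). The coefficient of $\sigma_j\tau^2n^{-2}\delta_{im}\delta_{jm}$ is
$$G_c(u_m)+\frac{G_c(r_j)\big(g(\ell_i)-g(u_m)\big)-G_c(\ell_i)\big(g(r_j)-g(u_m)\big)}{g(r_j)-g(\ell_i)},$$
which is zero because $G_c$ is an affine function of $g$. This proves (A.3).

Since $0.46\,n_1\le n/2$, (A.1) gives $0\le s_{ij},t_{ij}\le2e_{ij}$ for $i\ne j$. The off-diagonal row and column sums of $(s_{ij})$ and $(t_{ij})$ are therefore $O(\tau^2\log n)=o(1)$. On the diagonal, write $s_i=s_{ii}$. Then
$$s_i=1-\frac{\sigma_i}{n}\sum_m\big(g(r_i)-g(u_m)\big)\delta_{im}^2,\qquad t_{ii}=2-s_i+o(1),\tag{A.4}$$
and both $s_i$ and $t_{ii}$ lie in $[1/2,3/2]$. Thus $A$ and $B$ are nonnegative. They are also unit triangular, and hence invertible.

**Step 3: making all probabilities positive.** In this step $k$ is fixed. Give the cell $(z,v)$ the degree
$$\deg(z,v)=\operatorname{level}(v)-\operatorname{level}(z).$$
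Attach two coordinates of $\pi$ to each cell: $A(z,v)$ and $B(z,v)$ if $z\ne v$, and $G_0(z)$ and $G_1(z)$ if $z=v$.

Let $J$ be the Jacobian of $\Phi$ at $\pi(\delta,\sigma)$, and $J_0$ the Jacobian at $\pi_0$. All non-zero off-diagonal entries of $A$ and $B$ have positive degree. So the differential of the $(z,v)$ entry of $AG_cB$ is
$$G_c(v)\,dA(z,v)+G_c(z)\,dB(z,v)\quad\text{if }z\ne v,\qquad dG_c(z)\quad\text{if }z=v,$$
plus terms in coordinates of strictly lower degree. Hence $J$ is block triangular, with $2\times2$ diagonal blocks that do not depend on $(\delta,\sigma)$. Their determinants are $g(z)-g(v)$ or $1$, so $J$ is invertible.

For $\Gamma>1$, let $\xi$ be the direction whose two coordinates in each off-diagonal cell equal $\Gamma^{\deg(z,v)}$, and whose other coordinates are zero. By the implicit function theorem and compactness, there are smooth curves $\pi^\varepsilon(\delta,\sigma)$, defined on a common interval around $\varepsilon=0$ and starting at $\pi(\delta,\sigma)$, such that
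$$\Phi(\pi^\varepsilon(\delta,\sigma))=\omega\circ\Phi(\pi_0+\varepsilon\xi).\tag{A.5}$$
Uniformly in $(\delta,\sigma)$, we have $\pi^\varepsilon=\pi+\varepsilon\tilde\xi+O(\varepsilon^2)$, where $J\tilde\xi=\omega\circ J_0\xi$.

Solve this triangular system in increasing order of degree. By induction, as $\Gamma\to\infty$ all coordinates of $\tilde\xi$ of degree $d$ are $O(\Gamma^d)$. Because $J$ and $J_0$ have the same diagonal blocks, the coordinates in an off-diagonal cell of degree $d$ equal
$$\omega(z,v)\Gamma^d+O(\Gamma^{d-1}),$$
uniformly in $(\delta,\sigma)$. Since $\omega\ge1-\tau$, we can fix $\Gamma$ so that these are all bounded below by a positive constant.

For all small $\varepsilon>0$, every $\pi^\varepsilon(\delta,\sigma)$ then has strictly positive, invertible matrices $A$ and $B$. The probabilities $P(C_0=1\mid W=w)$ remain in $(0,1)$ and at least $\tau^2/(2n)$ apart.

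**Step 4: the three designs.** Let $\lambda(v)=3/4$ at level 0 and $\lambda(v)=1/4$ otherwise. Generate the observables from $(Z,V_0,C_0)$ using independent randomization.

(a) Set $V=V_0$, draw $Y\sim\mathrm{Bernoulli}(\lambda(V_0))$, and set $X=C_0+Y\bmod2$.

(b) Set $C=C_0$. If $V_0$ is at level 1, set $V=V_0$. If $V_0\in\{\ell_j,r_j\}$, let $V$ equal $V_0$ with probability $3/4$ and the other member of this pair otherwise. Draw $X\sim\mathrm{Bernoulli}(\lambda(V_0))$ and then $Y\sim\mathrm{Bernoulli}(\lambda(V_0)-X/20)$.

(c) Set $V=V_0$ and $X=C_0$. Draw $Y\sim\mathrm{Bernoulli}(\lambda(V_0))$ if $X=1$, and $Y\sim\mathrm{Bernoulli}(1/2)$ if $X=0$.

In each case (2.1) holds. This is exactly the condition for the law of $(W,O)$ to factor according to the design's graph, so that law is generated by a structural model of the design.

Assumption 1 also holds. All probabilities are positive. The matrix of $V$ given $(W,S=s)$ is $B$ multiplied on each side by invertible matrices. The probability $P(C=1\mid W,S=s)$ equals $P(C_0=1\mid W)$, except that it equals the complement when $s=1$ in (a).

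Call the resulting model $P_{\delta,\sigma}$, and let $P_0$ be the model with $\delta=0$. The randomization does not involve $W$, and $\omega(Z,V)=\omega(Z,V_0)$. So (A.5) gives
$$P_{\delta,\sigma}(O=o)\ \propto\ \omega(z,v)\,P_0(O=o).\tag{A.6}$$

**Step 5: the targets.** We show that
$$\theta(P_{\delta,\sigma})-\theta(P_0)=\frac1{8n}\sum_i\big(F_i(s_i)-F_i(1)\big)+o(1).\tag{A.7}$$
Here each $F_i$ does not depend on $(\delta,\sigma)$, and its derivative on $[1/2,3/2]$ has constant sign and magnitude at least an absolute constant $c_1>0$. We also show that $\theta(P_0)=o(1)$ in (a) and (b).

The formulas for $\theta$ in Section 2 are continuous on the nonnegative parameters. In (b) this uses the fact that a cell $(w,v)$ contributes its probability times a bounded effect. We fix $\varepsilon$ so small that Step 3 changes $\theta$ by at most $1/n$ throughout the family. We may then calculate at $\varepsilon=0$.

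By Step 2, the masses of types $\ell_i$, $r_i$ and $u_m$ are $1+s_i$, $3-s_i$ and $4$, each up to $o(1)$. The total mass is $8n(1+o(1))$. Let $\bar\lambda(W)=E[\lambda(V_0)\mid W]$. It equals $1/4$ for types at levels 1 and 2, and
$$\bar\lambda(\ell_i)=p(s_i)+o(1),\qquad p(s)=\frac14+\frac1{2(1+s)}.$$

*Case (a).* Here $\beta(w)=\psi_{g(w)}(\bar\lambda(w))$, where
$$\psi_g(p)=\frac{p(1-g)}{p(1-g)+(1-p)g}-\frac{pg}{pg+(1-p)(1-g)}.$$
Therefore
$$\theta=\frac1{8n}\Big(\sum_iF_i(s_i)+4\sum_m\psi_{g(u_m)}(1/4)\Big)+o(1),$$
where, with $\psi=\psi_{g(\ell_i)}$,
$$F_i(s)=(1+s)\psi(p(s))+(3-s)\psi(1/4).$$
Differentiation and Taylor's theorem give, for some $\tilde p$ between $1/4$ and $p=p(s)$,
$$F_i'(s)=\psi(p)+\psi'(p)(1/4-p)-\psi(1/4)=-\tfrac12\psi''(\tilde p)(p-1/4)^2.\tag{A.8}$$
We have $p-1/4\ge1/5$. If $d_1,d_2\le1$ are the two denominators in $\psi_g$, then
$$\psi_g''=2g(1-g)(2g-1)(d_1^{-3}+d_2^{-3}).$$
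At $g=g(\ell_i)$ this has sign $(-1)^i$ and magnitude at least $1/10$. This proves (A.7).

Moreover, $\psi_{1-g}=-\psi_g$, and consecutive values of $g$ within a level sum to $1+O(1/n)$. At $\delta=0$, consecutive terms in each sum thus cancel up to $O(1/n)$. Hence $\theta(P_0)=o(1)$.

*Case (b).* The adjusted effect given $(W,V)$ is
$$\frac{\operatorname{Var}(\lambda(V_0)\mid W,V)}{E[\lambda(V_0)\mid W,V]\,\big(1-E[\lambda(V_0)\mid W,V]\big)}-\frac1{20}.$$
The variance is zero unless $W=\ell_i$ and $V\in\{\ell_i,r_i\}$. If such a cell has mass $a$ on $V_0=\ell_i$ and mass $b$ on $V_0=r_i$, then its mass times the ratio above is
$$H(a,b)=\frac{ab}{3a+b}+\frac{ab}{a+3b}.$$
Thus
$$\theta=\frac1{8n}\sum_iF(s_i)-\frac1{20}+o(1),\qquad F(s)=H(3/4,s/4)+H(1/4,3s/4).$$
Since $\partial H/\partial b>0$, the derivative of $F$ has a positive minimum on $[1/2,3/2]$. Since $F(1)=2/5$, we have $\theta(P_0)=o(1)$.

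*Case (c).* Here $\beta=\bar\lambda-1/2$. The event that $V_0$ is at level 0 has mass $n$, so $E[\bar\lambda(W)]=5/16+o(1)$ throughout the family. The moment $E[\bar\lambda(W)^2]$ has the same form as the target in (a), with $\psi(p)=p^2$. So (A.8) proves (A.7).

**Step 6: choosing the weights.** Let $\eta$ solve a system of size at most $k^2/20$ under $P_0$. By (A.1) and (A.4), $s_i-1$ is zero or has sign $-\sigma_i(-1)^i$. We can therefore choose $\sigma$ so that every term of the sum in (A.7) is nonnegative for every $\delta$.

By (A.6), the law of $O$ given $(Z,V)$ does not depend on $\delta$. Equations that condition on both proxies thus continue to hold. Any other equation holds under $P_{\delta,\sigma}$ if and only if
$$E_{P_0}\big[(\omega(Z,V)-1)\,\rho_j(O;\eta)\,1\{T_j=t\}\big]=0\quad\text{for every value }t\text{ of }T_j.$$
Together with (A.2), these are at most $k^2/20+2n$ homogeneous linear constraints on $\delta$.

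Take an extreme point $\delta$ of the non-empty polytope that they cut out of $[-1,1]^{n\times n_1}$. The number of its coordinates in $(-1,1)$ is at most the number of constraints. Otherwise we could move those coordinates in both directions within the polytope. Hence
$$\sum_{i,m}\delta_{im}^2\ge nn_1-\frac{k^2}{20}-2n\ge\frac{n^2}2.$$
By (A.1) and (A.4), $\sum_i|s_i-1|\ge0.07\,n$. Then (A.7) gives
$$\theta(P_{\delta,\sigma})-\theta(P_0)\ge0.07\,c_1/8-o(1).$$
Take $P_+=P_{\delta,\sigma}$. Repeating the argument with $-\sigma$ gives $P_-$. All the claims follow with $c=c_1/200$ and $k_0$ large. ∎

### Proof of Theorem 3.2

The lower bounds follow from Theorem 3.1.

For the upper bound $k^2$, let $\eta$ range over the $k$-type models of the design. Match the $k^2$ probabilities of $(Z,V)$ by unconditional equations, and match the law of $O$ given $(Z,V)$ at no cost. By Section 2, every solution gives the correct target.

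In the outcome proxy design use, for $x=0,1$,
$$E\big[1\{X=x\}(h_x(Z)-Y)\mid V\big]=0,$$
$$E\big[1\{X=x\}\big(\tilde h_x(Z)-(h_1(Z)-h_0(Z))Y\big)\mid V\big]=0.$$
By (2.1) and invertibility, the first is equivalent to $E[h_x(Z)\mid W]=\mu_x(W)$. Given the first, the second is equivalent to $E[\tilde h_x(Z)\mid W]=\beta(W)\mu_x(W)$. Both are solvable.

In the treatment proxy design, $E[1\{X=x\}(h_x(V)-Y)\mid Z]=0$ is likewise solvable and equivalent to $E[h_x(V)\mid W]=\mu_x(W)$.

Each of these equations has size $k$. One unconditional equation for each required moment of $\beta(W)$ completes the count. ∎

### Proof of Lemma 4.1

Let $g(w)=E[C\mid W=w,D=1]$, and define
$$\bar R(w,w')=E[R(Z,\tilde O')\mid W=w,W'=w'],$$
$$\bar q(w,w')=E[D'q(Z,V')\mid W=w,W'=w'].$$
By (2.1) and independence of the two individuals, the mean of the residual in (4.1) given $(W,W',V,D=1,Z')$ is the bounded variable
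$$\Delta(W,W')=\bar R(W,W')-(g(W)-g(W'))^\top\bar q(W,W').\tag{A.9}$$
So (4.1) says that $E[\Delta(W,W')\mid V,D=1,Z']=0$.

For a vector $z$ with rational coordinates, put $f_z(w)=E[\Delta(w,W')1\{Z'\le z\}]$. Then $E[f_z(W)\mid V,D=1]=0$, so $f_z(W)=0$ by Assumption 3. There are countably many such $z$. For almost every $w$ we therefore have $E[\Delta(w,W')\mid Z']=0$. A second use of Assumption 3 gives $\Delta(W,W')=0$. With $M$ a bound on $\|q\|$,
$$|\bar R(W,W')|\le M\|g(W)-g(W')\|.\tag{A.10}$$

The event $W=W'$ may have probability zero, so one more argument is needed. Let $\zeta(w)$ consist of the conditional densities of $Z$ and of $\tilde O$ given $W=w$, together with $g(w)$. It takes values in a product of two $L^1$ spaces and a Euclidean space, which is a separable metric space. Let $\mathcal S$ be the support of $\zeta(W)$.

Since $R$ is bounded, both sides of (A.10) are continuous functions of $(\zeta(W),\zeta(W'))$. So the inequality holds everywhere on the support of this pair, which is $\mathcal S\times\mathcal S$. In particular it holds on the diagonal. As $\zeta(W)\in\mathcal S$ almost surely, $\bar R(W,W)=0$. By (2.1), $\bar R(W,W)=E[R(Z,\tilde O)\mid W]$.

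Conversely, suppose $\bar R(w,w)=0$ in a $k$-type model. The map $q\mapsto\bar q$ is invertible by Assumption 1. Choose $q$ so that
$$\bar q(w,w')=\frac{\bar R(w,w')}{g(w)-g(w')}\quad\text{for }w\ne w'.$$
Then (A.9) vanishes and (4.1) holds. ∎

### Proof of Theorem 4.1

For i., Lemma 4.1 and (2.1) give
$$P(X=x\mid W)\big(E[h_x(Z)\mid W]-\mu_x(W)\big)=0,$$
and the first factor is positive.

For ii., the same argument gives $E[\tilde h_x(Z)\mid W]=\beta(W)\mu_x(W)$. Subtract across $x$ and take expectations.

For iii., apply the lemma at every rational $v_0$ to obtain
$$E[1\{X=x\}(h_x(Z,V)-Y)\mid W,V]=0.$$
Since $Z\perp\!\!\!\perp X\mid(W,V)$, this gives $E[h_x(Z,V)\mid W,V]=E[Y\mid X=x,W,V]$. Take expectations. ∎

### Proof of Proposition 1

In a $k$-type model, the matrix of $Z$ given $W$ is invertible. So there are functions $h_x$ and $\tilde h_x$ with the conditional means in the preceding proof. The converse in Lemma 4.1 supplies the remaining functions.

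In the second model, Assumption 2 is immediate. Assumption 3 follows by taking Fourier transforms, because the characteristic functions never vanish and $P(Y=0\mid W)>0$.

Let $g(w)=P(X=1\mid W=w,Y=0)$ and
$$K(w,w')=\frac{P(X=x\mid W=w')}{P(Y=0\mid W=w')}\cdot\frac{\mu_x(w)-\mu_x(w')}{g(w)-g(w')}.$$
The second factor is the ratio of the averages of the derivatives of $\mu_x$ and $g$ between $w$ and $w'$. It is therefore smooth, including on the diagonal. Extend $\mu_x$ and $K$ to smooth, compactly supported functions on $\mathbb R$ and $\mathbb R^2$.

Let $\varphi_1$ and $\varphi_2$ be the characteristic functions of the errors. Define $h_x$ and $q_x$ by dividing the Fourier transforms of $\mu_x$ and $K$ by $\varphi_1(t)$ and $\varphi_1(t)\varphi_2(t')$ respectively. The quotients decay faster than any polynomial. So $h_x$ and $q_x$ are bounded and lie in every Sobolev space. Fourier inversion gives
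$$E[h_x(w+\epsilon_1)]=\mu_x(w),\qquad E[q_x(w+\epsilon_1,w'+\epsilon_2')]=K(w,w').$$
Hence $\bar q(w,w')=P(Y=0\mid W=w')K(w,w')$, and (A.9) vanishes. ∎

### Proof of Theorem 4.2

Multiply the residual in (4.2) by $D\,\chi(V)\otimes\phi(Z')$ and take expectations. Independence of the two individuals gives the difference between the two sides of (4.3). A finite signed measure that annihilates all products of functions in $\mathcal G$ and $\mathcal F$ is zero, by our requirement on these spaces applied to each argument in turn. So (4.2) and (4.3) are equivalent for $h\in\mathcal F$ and $q\in\mathcal F\otimes\mathcal G$. All such functions are bounded.

Averages of bounded Hilbert-valued variables converge at rate $N^{-1/2}$, so
$$\|\hat{\mathcal A}-\mathcal A\|+\|\hat e-e\|=O_p(N^{-1/2}).$$
The estimate $\hat\eta=(\hat h,\hat q)$ minimizes $\|\hat{\mathcal A}\eta-\hat e\|^2+\alpha_N\|\eta\|^2$. Comparison with a solution $\eta_0$ gives
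$$\|\hat{\mathcal A}\hat\eta-\hat e\|^2+\alpha_N\|\hat\eta\|^2\le O_p(1/N)+\alpha_N\|\eta_0\|^2.$$
Thus $\|\hat\eta\|=O_p(1)$ and $\|\mathcal A\hat\eta-e\|=o_p(1)$.

Any bounded sequence $\eta_m=(h_m,q_m)$ with $\mathcal A\eta_m\to e$ satisfies $\langle h_m,E[\phi(Z)]\rangle\to E[Y(x)]$. Indeed, every subsequence has a weakly convergent subsequence, its limit solves (4.3), and Theorem 4.1 applies to that limit. It follows that $\langle\hat h,E[\phi(Z)]\rangle\to E[Y(x)]$ in probability. Replacing $E[\phi(Z)]$ with its sample average changes this quantity by $O_p(N^{-1/2})$. ∎
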